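\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\title{Tight guarantees for approximating multi-row cutting planes\\ by rounds of split cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One round of triangle or quadrilateral cuts approximates the two-row Relaxed Corner Polyhedron (RCP) within a constant factor, and one round of split cuts does not. We determine how many rounds of split cuts it takes. No fixed number is enough. For two rows and a fractional solution with denominator $q$, the worst-case number of rounds for any fixed factor $\alpha>1$ is $\log_\varphi\log q+O(1)$, where $\varphi$ is the golden ratio. For any fixed number $n\ge2$ of rows and data bounded by $\Delta$, it is $\Theta(\log\log\Delta)$. The lower bound holds even if every round adds all cuts from $n-1$ aggregated rows. The upper bound is polynomial in $n$ and extends to general mixed-integer linear programs: a number of rounds logarithmic in the encoding length closes any fixed fraction of the integrality gap.
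\end{abstract}

\section{Introduction}

Gomory's corner relaxation~\cite{Gom} keeps the tableau rows of the integer basic variables and discards the bounds on these variables. Andersen \emph{et al.}~\cite{ALWW} studied the version in which all nonbasic variables are continuous. With $n$ rows, it reads
\[
x(s):=f+\sum_{i=1}^k r_is_i\in\Z^n,\qquad s\in\R^k_+ ,
\]
where $f\in\Q^n\setminus\Z^n$ and the rays $r_i$ are rational. The convex hull $R_f=R_f(r_1,\dots,r_k)$ of the feasible points is the Relaxed Corner Polyhedron (RCP). We assume that it is nonempty. It is described by $s\ge0$ and inequalities $c\cdot s\ge1$ with $c\ge0$. Following Goemans~\cite{Goe}, a relaxation \emph{approximates the RCP within $\alpha$} if it is contained in $\alpha R_f:=\{s:\alpha s\in R_f\}$.

The \emph{denominator} of $f$ is the least positive integer $q$ with $qf\in\Z^n$. Scaling a ray changes no approximation factor. We say that an instance has \emph{size at most $\Delta$} if $q\le\Delta$ and the rays can be scaled to integer vectors with entries in $[-\Delta,\Delta]$.

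For a closed convex set $P\subseteq\R^k_+$, the \emph{$d$-row closure} is
\[
\bigcap_{U\in\Z^{d\times n}}\overline{\operatorname{conv}}\,\{s\in P: Ux(s)\in\Z^d\}.
\]
Let $S_f^{t,d}$ be the result of applying it $t$ times to $\R_+^k$. The case $d=1$ is the split closure, and we write $S_f^t=S_f^{t,1}$. At the other extreme, $S_f^{1,n}=R_f$.

For two rows, the nontrivial facets of the RCP come from lattice-free splits, triangles and quadrilaterals. The main theoretical argument for the last two families is the following.

\begin{theorem}[Basu \emph{et al.}~\cite{BBCM}]\label{thm:bbcm}
For $n=2$, the triangle closure and the quadrilateral closure are each contained in $2R_f$. There is no $\alpha$ such that $S_f^1\subseteq\alpha R_f$ for all instances.
\end{theorem}

Awate~\cite{Aw} lowered the factor for quadrilaterals to $1.71$, and Awate \emph{et al.}~\cite{ACGT} lowered both factors to $1.5$. For $n$ rows, Averkov \emph{et al.}~\cite{ABP} showed that lattice-free sets with at most $i$ facets give a factor depending only on $n$ exactly when $i>2^{n-1}$.

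All of these results concern a single round. Split cuts, however, are normally applied repeatedly. Here the known results are qualitative.

\begin{theorem}[Cook \emph{et al.}~\cite{CKS}, Dey and Louveaux~\cite{DL}]
For $n=2$, a facet-defining inequality of $R_f$ is valid for some $S_f^t$ if and only if its induced lattice-free set is not a Type-1 triangle.
\end{theorem}

\begin{theorem}[Owen and Mehrotra~\cite{OM}, Del Pia and Weismantel~\cite{DW}]\label{thm:conv}
The iterated split closures of a rational polyhedron converge to its mixed-integer hull.
\end{theorem}

This leaves open whether the advantage of multi-row cuts in Theorem~\ref{thm:bbcm} survives a few more rounds of split cuts and, if so, for how many rounds.

\section{Our Contribution}

We answer this question for every number of rows. Throughout, $0<\eps\le1/2$ and $\Delta\ge16$. Logarithms without a base are natural, and $O(\cdot)$ without a subscript hides an absolute constant.

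\begin{theorem}\label{thm:main}
(i) Every $n$-row instance of size at most $\Delta$ satisfies $S_f^t\subseteq(1+\eps)R_f$ for some
\[
t=O\big(n^4\log\log\Delta+n^{10}\log(n/\eps)\big).
\]
(ii) For all $n\ge2$, $\alpha>1$ and $\Delta$, there is an instance with $n+1$ rays and size at most $\Delta$ for which $S_f^{t,n-1}\subseteq\alpha R_f$ holds only if
\[
t\ge\frac{\log\log\Delta}{\log(n^2+2)}-O_{n,\alpha}(1).
\]
\end{theorem}

Thus, for fixed $n$ and $\alpha$, the worst-case number of rounds is $\Theta(\log\log\Delta)$, whether each cut uses one aggregated row or $n-1$ of them. For two rows we determine the number up to an additive constant, for each $f$ separately. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:two}
Let $f\in\Q^2\setminus\Z^2$ have denominator $q$, and let $\alpha>1$. Let $t(f,\alpha)$ be the least $t$ such that $S_f^t\subseteq\alpha R_f$ for every choice of rays. Then
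\[
\log_\varphi\log q-\log_2\alpha-O(1)\ \le\ t(f,\alpha)\ \le\ \log_\varphi\log q+O\Big(1+\log\frac{\alpha}{\alpha-1}\Big).
\]
\end{theorem}

The lower bound is witnessed by a single triangle inequality. The independence of the rays is special to two rows.

\begin{theorem}\label{thm:three}
Let $n\ge3$ and let $f\in\Q^n\setminus\Z^n$ have denominator $q$. For every $t$ and every $1\le\alpha<q+1$, there are $n+1$ rays with $S_f^{t,n-2}\not\subseteq\alpha R_f$.
\end{theorem}

Finally, the upper bound is not limited to corner relaxations.

\begin{theorem}\label{thm:milp}
Consider a mixed-integer linear minimization problem over a pointed rational polyhedron, with $n$ integer variables, any number of continuous variables and encoding length $N$. Let its optimum $z^*$ and the optimum $z_0$ of its linear relaxation be finite. The optimum $z_t$ over the $t$-th split closure satisfies $z^*-z_t\le\eps(z^*-z_0)$ for some $t=O\big(n^4\log N+n^{10}\log(n/\eps)\big)$.
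\end{theorem}

Section 3 proves the upper bounds and Section 4 the lower bounds. Three lemmas on lattices are proved in the appendices.

\section{Upper bound for approximation of the RCP by iterated split closures}

\subsection{Existing bounds and tools}

The closest quantitative results concern exact split rank in pure integer programming. Bhardwaj and Narayanan bounded it by a polynomial in the encoding length, first in fixed dimension~\cite{BN1} and then in general~\cite{BN2}. Exact rank can be linear in the encoding length already in dimension three (Conforti \emph{et al.}~\cite{CDDFG}). Theorem~\ref{thm:milp} shows that, for fixed $n$, closing a fixed fraction of the gap takes exponentially fewer rounds. To the best of our knowledge, no bound sublinear in the encoding length was known for this task.

Our proof borrows several ideas. Induction over lattice flats goes back to Cook \emph{et al.}~\cite{CCT}, and a split chosen separately at each point also appears in~\cite{BN2}. Shrinking coefficients by Diophantine approximation is due to Frank and Tardos~\cite{FT}; Dadush and Tiwari~\cite{DT} combined it with cutting planes. The lattice sum in Appendix A.1 is modelled on those of Banaszczyk~\cite{Ban}, and Appendix A.2 is in the spirit of parametric geometry of numbers~\cite{SS}.

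We write $|\cdot|$ for the standard Euclidean norm and $\langle\tau\rangle$ for the distance from $\tau$ to $\Z$.

\begin{theorem}[H{\aa}stad~\cite{Has}]\label{thm:hastad}
Let $\R^m$ carry any Euclidean norm, with dual norm $\|\cdot\|_*$. For every $x\notin\Z^m$ there is a nonzero $u\in\Z^m$ with $\langle u\cdot x\rangle\ge\|u\|_*\operatorname{dist}(x,\Z^m)/(6m^2+1)$.
\end{theorem}

We also use Lagrange multipliers for a finite concave function that is bounded above on a nonempty polyhedron \cite[Theorem 28.2]{Roc}, and two elementary lemmas. A \emph{chord} through $x$ is a segment $[x',x'']$ with $x=\lambda x'+(1-\lambda)x''$, $0<\lambda<1$. Its \emph{value} for a concave function $h$ is $\lambda h(x')+(1-\lambda)h(x'')$. Shortening a chord does not decrease its value.

\begin{lemma}\label{lem:chord}
Let $h$ be a finite concave function on an affine space, and let $\Sigma$ be an open slab containing $x$. The minimum of $\ell(x)$ over affine functions $\ell$ with $\ell\ge h$ outside $\Sigma$ is attained. It equals the supremum of the values of the chords through $x$ that join the two boundary hyperplanes of $\Sigma$.
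\end{lemma}

\begin{proof}
The concave envelope of the restriction of $h$ to the complement of $\Sigma$ is finite, so it has a supporting affine function at $x$. In a convex combination representing $x$, concavity lets us merge the points on each side of $\Sigma$ and then shorten the resulting chord.
\end{proof}

For a bounded open convex set $K$ and $x\in K$, define
\[
M(x)=\{d: x\pm d\in K\},\qquad w_x(u)=\sup\{u\cdot d: d\in M(x)\}.
\]
The norm $w_x$ measures the local width of $K$ at $x$. A \emph{pair for $u$} is a pair $(a,a')$ of affine functions, both nonnegative on $K$, such that $a-a'$ has linear part $u$.

\begin{lemma}\label{lem:pair}
$w_x(u)$ is the minimum of $a(x)+a'(x)$ over all pairs for $u$.
\end{lemma}

\begin{proof}
For $d\in M(x)$ we have $|a(x+d)-a(x)|\le a(x)$, and likewise for $a'$. Hence $u\cdot d\le a(x)+a'(x)$. Conversely, the polar of $M(x)$ is the convex hull of the compact sets $\pm(K-x)^\circ$. So $u=\lambda'p'-\lambda p$ with $p,p'\in(K-x)^\circ$, $\lambda,\lambda'\ge0$ and $\lambda+\lambda'=w_x(u)$. Take $a(y)=\lambda(1-p\cdot(y-x))$ and $a'(y)=\lambda'(1-p'\cdot(y-x))$.
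\end{proof}

\subsection{Our doubly logarithmic bound}

Call an affine function \emph{integral} if all its coefficients, including the constant, are integers. For a concave $L$-Lipschitz function $h_0:\R^n\to\R$, define
\[
h_{t+1}=\inf\big\{\ell\text{ affine}:\ \ell\ge h_t\text{ on }\{v\le0\}\cup\{v\ge1\}\text{ for some integral }v\big\}.
\]
These functions are concave and nonincreasing in $t$. They are finite because they all agree on $\Z^n$. An affine function that dominates an $L$-Lipschitz function outside a slab is itself $L$-Lipschitz, as one sees by going to infinity in directions not parallel to the slab. Hence every $h_t$ is $L$-Lipschitz. In our applications, $h_t(x)$ bounds the fraction of the gap that remains at $x$ after $t$ rounds.

\begin{theorem}\label{thm:core}
Let $h_0\le1$ be concave and $L$-Lipschitz, with $L\ge16$. Suppose that $K=\{h_0>0\}$ is bounded and contains no integer point. Then $h_t\le\eps$ for some $t=O\big(n^4\log\log L+n^{10}\log(n/\eps)\big)$.
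\end{theorem}

\begin{corollary}\label{cor:transfer}
Let $P$ be a pointed polyhedron, let $x(s)\in\R^n$ be an affine map whose values are required to be integral, and let $c(s)$ be affine. Suppose that $c(s)\ge g(x(s))$ on $P$, where $g\ge0$ is convex and $L$-Lipschitz and $g\ge1$ on $\Z^n$. Then $c\ge1-\eps$ on the $t$-th split closure of $P$, with $t$ as in Theorem~\ref{thm:core}.
\end{corollary}

\begin{proof}
Fix $x_0\in\R^n$. Since $P$ is pointed, some affine $\sigma$ satisfies $\sigma(s)\ge|x(s)-x_0|$ on $P$. For $0<\zeta\le1$, apply Theorem~\ref{thm:core} to $h_0(x)=1-g(x)-\zeta|x-x_0|$. By induction, $c+\zeta\sigma\ge1-h_t(x(s))$ on the $t$-th closure: for each $\ell$ in the definition of $h_{t+1}$, the inequality $c+\zeta\sigma\ge1-\ell(x(s))$ is a split cut for that closure. Let $\zeta\to0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:core}.}
Put $\delta=\eps/(n+1)$ and $\eps_j=(n+1-j)\delta$. A \emph{system of order $j$} is a list $u_1,\dots,u_j$ that extends to a basis of $\Z^n$. Its \emph{width} at $x\in K$ is $W(x)=\sum_{i\le j}w_x(u_i)$. Its \emph{flats} are the sets $F=\{z=0\}$, where $z=(v_1,\dots,v_j)$ and $v_i$ is integral with linear part $u_i$. For $C\ge1$ we consider two statements.
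\begin{itemize}
\item[] $\mathsf A_j(t,C)$: for every system of order $j$ and each of its flats $F$, we have $h_t\le\eps_j+CW$ on $K\cap F$.
\item[] $\mathsf B_j(t,C)$: for every system of order $j$, we have $h_t\le\eps_j+CW$ on $K$.
\end{itemize}
The statement $\mathsf A_n(0,1)$ is true, since its flats are integer points. Our goal is $\mathsf A_0$. We follow the chain
\[
\mathsf A_n\Rightarrow\mathsf B_n\Rightarrow\mathsf A_{n-1}\Rightarrow\dots\Rightarrow\mathsf B_1\Rightarrow\mathsf A_0 .
\]
Both kinds of step use the following lemma.

\begin{lemma}\label{lem:short}
Let $h_{t+1}(x)>\beta\ge\delta$. Let $v$ be integral, with linear part $u$ and $\theta=v(x)\in(0,\frac12]$. Then there is $d$ with $u\cdot d=1$ and $\delta\theta d\in M(x)$ such that the chord $[x-\theta d,\,x+(1-\theta)d]$ has value greater than $\beta$ for $h_t$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:chord} gives a chord of this form with value greater than $\beta$. Let $\lambda(\tau)$ be the affine function that equals $h_t(x+\tau d)$ at $\tau=-\theta$ and $\tau=1-\theta$. Between these points, $\lambda(\tau)\le h_0(x+\tau d)\le1$. From $\lambda(0)>\delta$ and $\lambda(\pm\theta)\le1$, its slope has absolute value at most $1/\theta$. Hence $\lambda(\pm\delta\theta)>0$, and $x\pm\delta\theta d\in K$.
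\end{proof}

\noindent\emph{Step 1: from $\mathsf A_j$ to $\mathsf B_j$.}
A bound that holds on a flat extends to the whole space with a large Lagrange multiplier. We remove this multiplier by split cuts.

A \emph{reduction} of $b\in\R^j$ is a sequence $b=b_0,b_1,\dots,b_T=0$, with $T\ge1$ and $b_1,\dots,b_T\in\Z^j$, together with numbers $\lambda_1,\dots,\lambda_T\ge1$. Its \emph{length} is $T$ and its \emph{cost} is $\sum_l|b_{l-1}-\lambda_lb_l|$.

\begin{lemma}\label{lem:red}
Let $j\le n$ and $\Lambda\ge16$. Every $b\in\R^j$ with $|b|\le\Lambda$ has a reduction of length $O(n^3\log\log\Lambda)$ and cost $(2n)^{O(n)}\log\log\Lambda$.
\end{lemma}
\begin{proof}
See Appendix A.2.
\end{proof}

\begin{lemma}\label{lem:AB}
Let $j\ge1$. Suppose that every $b\in\R^j$ with $|b|\le3L^j$ has a reduction of length at most $T$ and cost at most $E$. Then $\mathsf A_j(t,C)$ implies $\mathsf B_j\big(t+T,\,9(C+E)/\delta^2\big)$.
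\end{lemma}

\begin{proof}
Fix a system and $x\in K$. We may assume that $h_1(x)>\delta$ and $9CW(x)\le\delta^2$, since otherwise the conclusion at $x$ is trivial.

Choose integral $v_i$ with linear part $u_i$ and $|v_i(x)|\le\frac12$, and put $z=(v_1,\dots,v_j)$. Lemma~\ref{lem:short}, applied to $\pm v_i$, gives $|v_i(x)|\le w_x(u_i)/\delta$. Take an optimal pair $(a_i,a_i')$ for $u_i$ at $x$. Add a nonnegative constant to one of its members so that $a_i-a_i'=v_i$. This constant is at most $w_x(u_i)+|v_i(x)|$. Thus $A=\sum_i(a_i+a_i')$ satisfies
\[
A(x)\le3W(x)/\delta,\qquad A\ge W\text{ on }K .
\]

Every affine $a$ that is nonnegative on $K$ satisfies
\begin{equation}\label{eq:global}
a\ \ge\ -\frac{a(x)}{\delta}\,(1-h_0)\quad\text{on }\R^n .
\end{equation}
Indeed, for $y\notin K$ and $\lambda=h_0(x)/(h_0(x)-h_0(y))$, the point $(1-\lambda)x+\lambda y$ lies in the closure of $K$. This gives $a(y)\ge a(x)h_0(y)/h_0(x)$, which implies~\eqref{eq:global}. In particular, $a$ is $(a(x)L/\delta)$-Lipschitz.

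Put $\eta=2A(x)/\delta$, so that $C\eta\le1$, and define $\sigma_\tau=A+\eta(1-h_\tau)$. By~\eqref{eq:global},
\begin{equation}\label{eq:sigma}
\|z\|_1\le\sum_i(|a_i|+|a_i'|)\le\sigma_0\le\sigma_\tau\quad\text{on }\R^n .
\end{equation}
The function $h_t-C\sigma_t$ is concave and $3L$-Lipschitz. It is at most $\eps_j$ on the flat $\{z=0\}$: inside $K$ by $\mathsf A_j$, and outside $K$ because $h_t\le0\le\sigma_t$. So there is a multiplier $b\in\R^j$ with
\begin{equation}\label{eq:mult}
h_t\le\eps_j+b\cdot z+C\sigma_t\quad\text{on }\R^n .
\end{equation}
Let $U$ be the matrix with rows $u_i$. The Lipschitz bounds give $|U^\top b|\le3L$ and $\sum_i|u_i|\le\eta L/2\le L$. The singular values of $U$ are therefore at most $L$, and their product is at least $1$ because $U$ is integral of rank $j$. Hence $|b|\le3L^j$.

Take a reduction of $b$, and suppose that $h_\tau\le\eps_j+b_{l-1}\cdot z+c\,\sigma_\tau$. By~\eqref{eq:sigma}, we have $h_\tau\le\eps_j+\lambda_lb_l\cdot z+c'\sigma_\tau$ with $c'=c+|b_{l-1}-\lambda_lb_l|$. Now consider the inequality
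\begin{equation}\label{eq:step}
h_\tau\le\eps_j+b_l\cdot z+c'\sigma_\tau .
\end{equation}
It holds where $b_l\cdot z\le0$, because $\lambda_l\ge1$. It holds where $b_l\cdot z\ge1$, because $h_\tau\le1$. After rearrangement, it says that $(1+c'\eta)h_\tau$ is bounded by an affine function. Since $b_l\cdot z$ is integral, \eqref{eq:step} holds everywhere with $\tau+1$ in place of $\tau$.

Starting from~\eqref{eq:mult}, we obtain $h_\tau\le\eps_j+(C+E)\sigma_\tau$ for some $\tau\le t+T$. If $h_\tau(x)\ge0$, then $\sigma_\tau(x)\le A(x)+\eta\le9W(x)/\delta^2$. The result follows.
\end{proof}

\noindent\emph{Step 2: from $\mathsf B_{j+1}$ to $\mathsf A_j$.}
On a flat we use a potential that every round contracts by a fixed factor. Let $\kappa=1/(4n^4)$ and $\gamma=2^{-66}\kappa^2$.

\begin{lemma}\label{lem:pot}
Let $1\le m\le n$, and let $D\subseteq\R^m$ be a bounded open convex set with no integer point. Let $\omega(x)$ be the least local width of $D$ at $x$ in a nonzero integer direction. There is a function $\Phi:D\to(0,1]$ with the following properties.
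\begin{itemize}
\item[(i)] $\Phi\ge\frac\kappa2\min(1,\omega)$.
\item[(ii)] For each $x\in D$ there are an integral $v$ with $\theta=v(x)\in[\frac14,\frac12]$ and an affine $\ell$ such that $\ell(x)=(1-\gamma)\Phi(x)$, $\ell\ge0$ on $D$, and $\ell\ge\Phi$ on $D\cap\{|v-\theta|\ge\frac18\}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix A.1.
\end{proof}

\begin{lemma}\label{lem:BA}
Let $j<n$. Then $\mathsf B_{j+1}(t,C)$ implies $\mathsf A_j\big(t+\lceil\gamma^{-1}\log\frac{2C}{\kappa\delta}\rceil,\ C'\big)$, where $C'=16C/\delta$.
\end{lemma}

\begin{proof}
Fix a system of order $j$ and a flat $F=\{z=0\}$. Identify $(F,F\cap\Z^n)$ with $(\R^{n-j},\Z^{n-j})$, and apply Lemma~\ref{lem:pot} to $D=K\cap F$.

For $x\in D$, the minimum $\omega(x)$ is attained by a primitive integer functional on the direction space of $F$. By the Hahn--Banach theorem, it has a real extension $u$ with $w_x(u)=\omega(x)$. This differs from an integer extension by a linear combination of $u_1,\dots,u_j$. Rounding the coefficients gives a system $u_1,\dots,u_{j+1}$ with $w_x(u_{j+1})\le\omega(x)+W(x)/2$. By $\mathsf B_{j+1}$, property (i) and $h_t\le1$, the inequality
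\begin{equation}\label{eq:inv}
h_\tau\le\eps_{j+1}+C'W+\rho\,\Phi\quad\text{on }D
\end{equation}
holds for $\tau=t$ and $\rho=2C/\kappa$. We show that~\eqref{eq:inv} for $(\tau,\rho)$ implies~\eqref{eq:inv} for $(\tau+1,(1-\gamma)\rho)$. This proves the lemma, as $\rho\le\delta$ after the stated number of rounds.

Suppose that $h_{\tau+1}(x)>\beta:=\eps_{j+1}+C'W(x)+(1-\gamma)\rho\Phi(x)$ for some $x\in D$. Then $\beta\ge\delta$ and $W(x)\le\delta/16$. Take $v,\theta,\ell$ from property (ii). By Lemma~\ref{lem:pair}, there is an affine $A\ge W$ on $K$ with $A(x)=W(x)$. The function $\ell_1=\eps_{j+1}+C'A+\rho\ell$ has $\ell_1(x)=\beta$. It dominates $h_\tau$ on $D\cap\{|v-\theta|\ge\frac18\}$, and also on the relative boundary of $D$, where $h_\tau\le0$.

Consider a chord through $x$ in $F$ that joins the hyperplanes $v=\theta\pm\frac18$. Shortening it to its intersection with the closure of $D$ shows that its value is at most $\beta$. By Lemma~\ref{lem:chord}, some affine $\ell_2$ with $\ell_2(x)\le\beta$ dominates $h_\tau$ on all of $F\cap\{|v-\theta|\ge\frac18\}$.

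Extend $\ell_2$ and $v$ to $\R^n$, keeping $v$ integral. There are multipliers $\lambda_1,\lambda_2\ge0$ and $p_1,p_2\in\R^j$ such that, on $\R^n$,
\[
h_\tau\le\ell_2+\lambda_1(v-\theta+\tfrac18)+p_1\cdot z,\qquad
h_\tau\le\ell_2+\lambda_2(\theta+\tfrac18-v)+p_2\cdot z .
\]
Here $\lambda_1+\lambda_2>0$, since $h_\tau(x)>\beta$. Put
\[
\mu=\frac{p_1-p_2}{\lambda_1+\lambda_2},\qquad \tilde v=v+\mu\cdot z,\qquad \ell_3=\ell_2+(p_1-\lambda_1\mu)\cdot z .
\]
The two bounds become $\ell_3+\lambda_1(\tilde v-\theta+\frac18)$ and $\ell_3+\lambda_2(\theta+\frac18-\tilde v)$. Hence $h_\tau\le\ell_3$ wherever $|\tilde v-\theta|\ge\frac18$.

Round $\mu$ to a nearest integer vector $\mu'$. The function $v'=v+\mu'\cdot z$ is integral and $v'(x)=\theta$. Lemma~\ref{lem:short} gives a chord of value greater than $\beta$ that joins $v'=0$ to $v'=1$. Its endpoints satisfy $\|z\|_1\le W(x)/(\delta\theta)\le\frac14$. At both endpoints we thus have $|\tilde v-v'|\le\frac18$, and so $|\tilde v-\theta|\ge\frac18$. The value of the chord is therefore at most $\ell_3(x)\le\beta$, a contradiction.
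\end{proof}

We now apply Lemmas~\ref{lem:AB} and~\ref{lem:BA} alternately, $n$ times each. By Lemma~\ref{lem:red}, we can take $T=O(n^3(\log\log L+\log n))$ and $E=(2n)^{O(n)}\log\log L$. All constants $C$ that occur are at most $(144/\delta^3)^n(1+nE)$. Since $\gamma^{-1}=O(n^8)$, the total number of rounds is
\[
nT+O(n^9)\big(n\log(n/\eps)+\log\log\log L\big).
\]
The inequality $\log X\le X/n^5+5\log n$, with $X=\log\log L$, gives Theorem~\ref{thm:core}. \qed

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take the rays integral, and let $c\cdot s\ge1$, $c\ge0$, be valid for $R_f$. All subdeterminants of the ray matrix are at most $H=(n\Delta)^n$ in absolute value. For $p\in\Z^n$, each nonzero entry of a basic solution of $x(s)=p$, $s\ge0$, is thus at least $1/(qH)$. So the inequality stays valid when $c_i$ is replaced by $\min(c_i,qH)$, and we make this replacement.

By Cramer's rule, $Y=\{y: y\cdot r_i\le c_i\ \forall i\}$ equals $\operatorname{conv}V+\operatorname{cone}G$, where $V$ and $G$ are finite sets of vectors of norm $(n\Delta)^{O(n)}$ and $G\subseteq\Z^n$. As $0\in Y$, we have $qG\subseteq Y$. For $p\in\Z^n$, linear programming duality gives $\sup_{y\in Y}y\cdot(p-f)\ge1$. Hence either some $y\in V$ has $y\cdot(p-f)\ge1$, or some $y\in qG$ makes $y\cdot(p-f)$ a positive integer. The sublinear function
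\[
\psi(r)=\max\{y\cdot r: y\in V\cup qG\cup\{0\}\}
\]
therefore satisfies $\psi(r_i)\le c_i$ and $\psi(p-f)\ge1$. Apply Corollary~\ref{cor:transfer} to $g(x)=\psi(x-f)$, with $L=(n\Delta)^{O(n)}$ and accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:milp}]
We may assume $z^*>z_0$. Both numbers have encoding length polynomial in $N$ \cite[Chapters 10 and 17]{Sch}. Normalize the objective so that $z_0=0$ and $z^*=1$. Consider the set of $(x,\zeta)$ such that some point of the linear relaxation has $x$ as its vector of integer variables and objective at most $\zeta$. This polyhedron is described by inequalities $\zeta\ge\ell_i(x)$ and $v_l(x)\le0$, each of polynomial encoding length, with $v_l$ integral. Corollary~\ref{cor:transfer} applies to $g=\max(0,\max_i\ell_i,\max_lv_l)$, with $\log L=N^{O(1)}$.
\end{proof}

\subsection{The sharp bound for two rows}

\begin{lemma}\label{lem:plane}
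Let $q\ge2$ and $b\in\R^2$. Suppose that some nonzero $y\in\Z^2$ has $\|y\|_\infty\le q$ and $|b\cdot y|\le q$. Then $b$ has a reduction of length $\log_\varphi\log q+O(1)$ and cost $O(1)$.
\end{lemma}
\begin{proof}
See Appendix A.3.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
We follow the proof of Theorem~\ref{thm:main}(i), with $x_0=f$ in Corollary~\ref{cor:transfer} and accuracy $\eps=\min(\frac12,1-\frac1\alpha)$. Then $h_0(x)=1-\psi(x-f)$, where $\psi$ is sublinear and positive away from $0$. We improve both applications of Lemma~\ref{lem:AB}, using the notation of its proof.

Case 1: $j=1$. Every real number has a reduction of length at most $2$ and cost at most $1$, through its sign if its absolute value exceeds $1$.

Case 2: $j=2$. Here $t=0$, and the flat is an integer point $p$. The point $x$ is a convex combination of $f$, with weight $h_0(x)$, and a point in the closure of $K$. If $A(f)\ge1$, it follows that $h_0(x)\le A(x)\le3W(x)/\delta$, and we are done. Otherwise $\|z(f)\|_1\le A(f)<1$. Since $\psi(p-f)\ge1$, there is a linear function $\ell\le\psi$ with $\ell(p-f)=1$. The affine function $1-\ell(\cdot-f)$ dominates $h_0$ and vanishes at $p$. It thus has the form $b\cdot z$, and this $b$ satisfies~\eqref{eq:mult} and $b\cdot z(f)=1$. Lemma~\ref{lem:plane} applies with $y=qz(f)$.

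In both cases $E=O(1)$. So every constant $C$ is $\eps^{-O(1)}$, and the two applications of Lemma~\ref{lem:BA} take $O(\log(1/\eps))$ rounds.
\end{proof}

\section{Lower bound for approximation of the RCP by cuts from fewer rows}

For $n\ge2$, any two points with denominator $q$ are related by an affine unimodular map. Indeed, such a point can be moved to $(a/q,0,\dots,0)$ with $\gcd(a,q)=1$, then to $(a,q,0,\dots,0)/q$, and then to $e_1/q$. So we may choose $f$ freely among these points.

Let $B$ be a rational lattice-free simplex with $f$ in its interior, and take the rays from $f$ to its $n+1$ vertices. Then $\sum_is_i\ge1$ is valid for $R_f$. Let $g(x)$ be the gauge of $B-f$ evaluated at $x-f$. The affine bijection $s\mapsto(x(s),\sum_is_i)$ maps $\R_+^{n+1}$ onto the epigraph of $g$.

Fix $2\le m\le n$, and regard $\R^m$ as the span of the first $m$ coordinates. Let $P_t$ be the image of $S_f^{t,m-1}$ under this bijection. Fix also $\xi\in[1,2]^m$ with $\xi_1=1$. We say that $P_t$ is \emph{$(\delta,\beta)$-protected} if
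\[
P_t\supseteq\{(x,\zeta): x\in\R^m,\ \xi\cdot x\ge\delta,\ \zeta\ge\beta+2|x|\}.
\]
Taking $x=\delta e_1$ then shows that
\begin{equation}\label{eq:value}
S_f^{t,m-1}\text{ contains a point with }\textstyle\sum_is_i=\beta+2\delta .
\end{equation}

\begin{lemma}\label{lem:protect}
Let $0<\delta\le\delta'$. Suppose that, for every nonzero $y\in\Z^m$, the set $\Z^m+\R y$ contains a point $x_0$ with $|x_0|\le\eta$ and $\delta\le\xi\cdot x_0\le\delta'$. If $P_t$ is $(\delta,\beta)$-protected, then $P_{t+1}$ is $(\delta',\beta+4\eta)$-protected.
\end{lemma}

\begin{proof}
Let $U\in\Z^{(m-1)\times n}$. Its kernel contains a nonzero $y\in\Z^m$, and the corresponding point $x_0$ has $Ux_0$ integral. Let $x\in\R^m$ satisfy $\xi\cdot x\ge\delta'$, and suppose that $N(x-x_0)$ is integral for some positive integer $N$. Then $x_1=x_0+N(x-x_0)$ has $Ux_1$ integral and $\xi\cdot x_1\ge\delta$. Moreover,
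\[
x=(1-\tfrac1N)x_0+\tfrac1Nx_1,\qquad (1-\tfrac1N)|x_0|+\tfrac1N|x_1|\le|x|+2\eta .
\]
So for $\zeta\ge\beta+4\eta+2|x|$, the point $(x,\zeta)$ is a convex combination of points of $P_t$ above $x_0$ and $x_1$. Such $x$ are dense in the half-space $\xi\cdot x\ge\delta'$, and the lemma follows.
\end{proof}

For Theorems~\ref{thm:main} and~\ref{thm:two} we take $m=n$, a rational $\xi$, and
\begin{equation}\label{eq:simplex}
f=e_1/q,\qquad B=\{x:\ \xi\cdot x\ge0,\ x_i\le1\ \forall i\}.
\end{equation}
An interior integer point would have all $x_i\le0$ and $\xi\cdot x>0$, so $B$ is lattice-free. The function $g$ is the maximum of $1-q\,\xi\cdot x$ and the functions $(x_i-f_i)/(1-f_i)$. Hence $P_0$ is $(1/q,0)$-protected.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
Define the continued fraction $[1;a_1,a_2,\dots]$, with convergents $p_i/q_i$ and $q_0=1$, by $a_1=2$ and $a_{i+2}=2^iq_i$. Then
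\[
2^iq_iq_{i+1}\le q_{i+2}\le2^{i+1}q_iq_{i+1}.
\]
Thus $q_{i+1}\ge2^i$ and $\log q_i=O(\varphi^i)$. Let $N$ be the largest index with $q_N\le q$. Then $N\ge\log_\varphi\log q-O(1)$. We use~\eqref{eq:simplex} with $\xi_2=p_N/q_N$. For $i<N$, the usual estimates give
\[
\frac1{2q_{i+1}}\le|q_i\xi_2-p_i|\le\frac1{q_{i+1}} .
\]
For $1\le i\le N-2$, we verify the hypothesis of Lemma~\ref{lem:protect} with
\[
\delta=12/q_{i+2},\qquad\delta'=12/q_{i+1},\qquad\eta=72\cdot2^{-i}.
\]
Write $\Z^2+\R y=\{x:u\cdot x\in\Z\}$ with $u\in\Z^2$ primitive.

Case 1: $|u|\le q_{i+1}/2$. If $u=\pm(q_i,p_i)$, then $|u|\le3q_i$ and $|u_1\xi_2-u_2|\ge1/(2q_{i+1})$. Otherwise $|u_1p_i/q_i-u_2|\ge1/q_i$, and so $|u_1\xi_2-u_2|\ge1/(2q_i)$. Either way,
\[
\frac{|\xi\cdot y|}{|y|}=\frac{|u_1\xi_2-u_2|}{|u|}\ge\frac1{6q_iq_{i+1}} .
\]
The multiple $x_0$ of $y$ with $\xi\cdot x_0=\delta$ has $|x_0|\le6q_iq_{i+1}\delta\le\eta$.

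Case 2: $|u|>q_{i+1}/2$. Some $x_0$ with $u\cdot x_0\in\Z$ lies within $1/q_{i+1}$ of $(\delta+3/q_{i+1})e_1$. Since $|\xi|\le3$ and $\delta\le6/q_{i+1}$, it satisfies $\delta\le\xi\cdot x_0\le\delta'$ and $|x_0|\le10/q_{i+1}\le\eta$.

The set $P_0$ is $(12/q_N,0)$-protected. Put $i_0=\lceil\log_2\alpha\rceil+10$; we may assume $N\ge i_0+2$. Apply the lemma for $i=N-2,\dots,i_0$. By~\eqref{eq:value}, a point with $\sum_is_i\le600\cdot2^{-i_0}<1/\alpha$ survives $N-1-i_0$ rounds. It does not lie in $\alpha R_f$.
\end{proof}

In higher dimension we use an algebraic direction. For an integer $Q\ge2$, put
\begin{equation}\label{eq:xi}
\xi_i=\lfloor Q\,2^{(i-1)/m}\rfloor/Q\quad(1\le i\le m),\qquad \delta_t=Q^{-1/(m^2+2)^t}.
\end{equation}

\begin{lemma}\label{lem:alg}
There is $\delta^*\in(0,\frac12]$, depending only on $m$, with the following property. If $P_0$ is $(1/Q,\beta)$-protected and $\delta_t\le\delta^*$, then $S_f^{t,m-1}$ contains a point with $\sum_is_i\le\beta+10\delta_t$.
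\end{lemma}

\begin{proof}
For $1\le l\le t$, we verify the hypothesis of Lemma~\ref{lem:protect} with $\delta'=\eta=\delta_l$ and $\delta=\delta_{l-1}=\eta^{m^2+2}$. Since $\sum_{l\le t}\delta_l\le2\delta_t$, the result then follows from~\eqref{eq:value}.

If $|\xi\cdot y|\ge\eta^{m^2+1}|y|$, take the multiple $x_0$ of $y$ with $\xi\cdot x_0=\delta$. Suppose now that $|\xi\cdot y|<\eta^{m^2+1}|y|$. Apply Dirichlet's theorem to the ratios of the coordinates of $y$ to its largest coordinate. It gives a nonzero $p\in\Z^m$ and a real $\lambda$ such that
\[
|p|,\ |\lambda y|=O_m(\eta^{-m}),\qquad |p-\lambda y|=O_m(\eta^{m/(m-1)}).
\]
The nonzero algebraic integer $\sum_ip_i2^{(i-1)/m}$ has norm at least $1$ in absolute value, and its conjugates are $O_m(|p|)$. Its absolute value is therefore at least $c_m\eta^{m^2-m}$ for some $c_m>0$. Since $1/Q\le\eta^{m^2+2}$, we get
\[
|\xi\cdot(p-\lambda y)|\ge c_m\eta^{m^2-m}-O_m(\eta^{m^2-m+1}).
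\]
For small $\eta$ this is at least $\delta$, while $|p-\lambda y|$ and $|\xi\cdot(p-\lambda y)|$ are at most $\eta$. Take $x_0=\pm(p-\lambda y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use~\eqref{eq:simplex} and~\eqref{eq:xi} with $m=n$ and $Q=q$. The entries of each ray are at most $2n$ in absolute value and have a common denominator at most $2q^2$. So the instance has size at most $4nq^2$, and for large $\Delta$ we take $q=\lfloor\sqrt{\Delta/(4n)}\rfloor$. By Lemma~\ref{lem:alg}, the inclusion $S_f^{t,n-1}\subseteq\alpha R_f$ forces
\[
q^{-1/(n^2+2)^t}\ge\min\big(\delta^*,1/(10\alpha)\big).
\]
Taking logarithms twice gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $m=n-1$ and $Q\ge q$, and take $\xi$ from~\eqref{eq:xi}. Write $x=(x',x_n)$, and put
\[
f=e_n/q,\qquad B=\{x:\ Q\,\xi\cdot x'+qx_n\ge0,\ \ x_n\ge-1,\ \ x_i+x_n\le1\ \forall i<n\}.
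\]
Since $Q\sum_i\xi_i>q$, this is a simplex, and $f$ lies in its interior. An interior integer point would have $x_n\ge0$ and $x_i\le-x_n$ for $i<n$, which gives $Q\,\xi\cdot x'+qx_n\le0$. So $B$ is lattice-free. On the hyperplane $x_n=0$,
\[
g=\max\Big(1-Q\,\xi\cdot x',\ \frac1{q+1},\ \max_{i<n}\frac{x_i-1/q}{1-1/q}\Big).
\]
Thus $P_0$ is $(1/Q,\,1/(q+1))$-protected. For fixed $t$ and large $Q$, Lemma~\ref{lem:alg} gives a point of $S_f^{t,n-2}$ with $\sum_is_i<1/\alpha$.
\end{proof}

\section{Conclusions}

No fixed number of rounds of cuts from fewer rows approximates the $n$-row RCP within a constant factor. On the other hand, $\Theta(\log\log\Delta)$ rounds of split cuts achieve any fixed factor, and for two rows the number is $\log_\varphi\log q+O(1)$. These bounds count rounds of the full closure, not individual cuts. We have not optimized the absolute constants or the powers of $n$, and the correct dependence on $n$ remains open.

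\section*{Appendix A.1}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Widths and pairs now refer to $D$. For $u\in\Z^m$ define
\[
\chi_u(x)=\min_{(a,a')\text{ pair for }u}(1+\kappa a(x))(1+\kappa a'(x)),\qquad
Z(x)=\sum_{u\in\Z^m}\chi_u(x)^{-2m},\qquad \Phi=Z^{-1/(8m)} .
\]
The minimum exists, because the affine functions that are nonnegative on $D$ and at most a given constant at $x$ form a compact set. Lemma~\ref{lem:pair} and addition of pairs give
\[
1+\kappa w_x(u)\le\chi_u(x)\le(1+\kappa w_x(u))^2,\qquad\chi_{u+u'}\le\chi_u\chi_{u'} .
\]
As $\chi_0=1$, we have $\Phi\le1$.

(i) Fix $x$, and let $\nu(r)$ be the number of $u\in\Z^m$ with $\kappa w_x(u)\le r$. In the norm $\kappa w_x$, a ball of radius $r$ is covered by $(1+4r)^m$ balls of radius $\frac12$. So $\nu(r)\le(1+4r)^m\nu(1)$. For $i\ge0$, the terms with $2^i<\kappa w_x(u)\le2^{i+1}$ therefore contribute at most $2^{(4-i)m}\nu(1)$ to $Z(x)$. It follows that
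\[
2^{-4m}\nu(1)\le Z(x)\le64^m\nu(1),
\]
and that the terms with $\kappa w_x(u)>2^{10}$ contribute at most $Z(x)/2$. Let $\mu=\min(1,\kappa\omega(x))$. A packing argument gives $\nu(1)\le(3/\mu)^m$. Hence $\Phi(x)\ge(\mu/192)^{1/8}\ge\mu/2$, which proves (i).

(ii) By John's theorem, there is a Euclidean norm whose open unit ball $\mathcal E$ satisfies $\mathcal E\subseteq M(x)\subseteq\sqrt m\,\mathcal E$. In this norm $\operatorname{dist}(x,\Z^m)\ge1$. Theorem~\ref{thm:hastad} gives a nonzero $u^*\in\Z^m$ with $w_x(u^*)\le7m^{5/2}\langle u^*\cdot x\rangle$. Double $u^*$ until $\langle u^*\cdot x\rangle\ge\frac14$; this preserves the inequality. Then $\kappa w_x(u^*)\le1/m$. Let $v$ be an integral function with linear part $\pm u^*$ and $\theta=v(x)\in[\frac14,\frac12]$.

Put $\pi_u=\chi_u(x)^{-2m}/Z(x)$. These weights sum to $1$, and $\pi_{u+u^*}\ge(1+1/m)^{-4m}\pi_u\ge2^{-6}\pi_u$. For a pair $(a_u,a_u')$ attaining $\chi_u(x)$, let
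\[
\rho_u(y)=\frac{1+\kappa a_u(y)}{1+\kappa a_u(x)},\qquad\rho_u'(y)=\frac{1+\kappa a_u'(y)}{1+\kappa a_u'(x)} .
\]
These affine functions are positive on $D$ and equal $1$ at $x$, so their coefficients are uniformly bounded. Thus $\ell_0=\frac14\sum_u\pi_u(2+\rho_u+\rho_u')$ is affine, with $\ell_0(x)=1$ and $\ell_0\ge\frac12$ on $D$. For $y\in D$ we have $\chi_u(y)\le\chi_u(x)\rho_u(y)\rho_u'(y)$. The power mean inequality gives, at $y$,
\begin{align*}
\frac{\Phi(y)}{\Phi(x)}&\le\Big(\sum_u\pi_u(\rho_u\rho_u')^{-2m}\Big)^{-1/(8m)}\le\sum_u\pi_u(\rho_u\rho_u')^{1/4}\le\sum_u\pi_u\frac{\sqrt{\rho_u}+\sqrt{\rho_u'}}2\\
&=\ell_0(y)-\frac14\sum_u\pi_u\Big[(\sqrt{\rho_u}-1)^2+(\sqrt{\rho_u'}-1)^2\Big].
\end{align*}

Suppose that $|v(y)-\theta|\ge\frac18$. Call $u$ \emph{good} if $\kappa w_x(u)\le2^{10}+1$ and $|u\cdot(y-x)|\ge\frac1{16}$. If $\kappa w_x(u)\le2^{10}$, then $u$ or $u+u^*$ is good. Such $u$ have total weight at least $\frac12$, so the good vectors have total weight at least $2^{-8}$.

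For a good $u$ we have $\chi_u(x)\le2^{21}$, and one of $a_u,a_u'$ changes by at least $\frac1{32}$ from $x$ to $y$. So one of $\rho_u(y),\rho_u'(y)$ differs from $1$ by at least $2^{-26}\kappa$, and the bracket above is at least $2^{-56}\kappa^2$. Hence $\Phi(y)/\Phi(x)\le\ell_0(y)-\gamma$. The function $\ell=\Phi(x)(\ell_0-\gamma)$ has the required properties.
\end{proof}

\section*{Appendix A.2}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Put $R_0=49n^4$, $R_{i+1}=R_i^2$ and $E_0=R_0^n$. For $b\in\R^j$ define
\[
\|y\|_b=\big(|y|^2+(b\cdot y)^2\big)^{1/2},\qquad V_i=\operatorname{span}\{y\in\Z^j:\|y\|_b\le R_i\}.
\]
Let $\Pi_i$ be the standard orthogonal projection onto $V_i$. For $|b|\le\Lambda$ we have $V_I=\R^j$, where $I=O(\log\log\Lambda)$. We need two facts.

\emph{(a) $|\Pi_ib|\le R_i^n$.} Take a basis of $V_i$ consisting of integer vectors with $\|y\|_b\le R_i$. Its parallelepiped has standard volume at least $1$. Its volume for $\|\cdot\|_b$ is larger by the factor $(1+|\Pi_ib|^2)^{1/2}$, and is at most $R_i^n$ by Hadamard's inequality.

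\emph{(b) If $|\Pi_ib|\le E_0$, then $|b-\lambda p|\le3E_0$ for some $\lambda\ge R_i^{1/4}$ and $p\in\Z^j$.} The norm dual to $\|\cdot\|_b$ assigns to a vector the minimum of $(|e|^2+\tau^2)^{1/2}$ over its representations $e+\tau b$. Apply Theorem~\ref{thm:hastad} in this norm to $x=(b-\Pi_ib)/\sqrt{R_i}$. Every integer $y$ with $y\cdot x\ne0$ has $\|y\|_b>R_i$. Hence
\[
\operatorname{dist}(x,\Z^j)\le\frac{7n^2}{2R_i}\le\frac1{2\sqrt{R_i}} .
\]
So some integer vector has the form $p=x+e+\tau b$ with $|e|,|\tau|\le1/(2\sqrt{R_i})$. Define $\lambda$ by $1/\lambda=1/\sqrt{R_i}+\tau$. Then $R_i^{1/4}\le\frac23\sqrt{R_i}\le\lambda\le2\sqrt{R_i}$, and
\[
|b-\lambda p|=\lambda\big|\Pi_ib/\sqrt{R_i}-e\big|\le2E_0+1\le3E_0 .
\]

While $|b|>E_0$, repeat the following step. Let $i$ be the least index with $|\Pi_ib|>E_0$; by (a), $i\ge1$. Apply (b) with index $i-1$, record $p$ and $\lambda$, and replace $b$ by $b/\lambda$. Note that $\lambda\ge R_i^{1/8}$.

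As $b$ shrinks along its ray, the spaces $V_0,\dots,V_I$ can only grow. So they change at most $n(I+1)$ times. While they are unchanged, the index $i$ does not decrease. It takes at most $n$ values, because $V_i\ne V_{i-1}$, and by (a) it keeps each value for at most $8n$ steps. The number of steps is thus $O(n^3\log\log\Lambda)$.

After each step, the new $b$ is within $3E_0$ of the recorded $p$. The recorded vectors, followed by $0$, therefore form a reduction in which every step costs at most $6E_0$.
\end{proof}

\section*{Appendix A.3}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
By symmetry, let $b=Q_0(1,\xi)$ with $0\le\xi\le1$. We may assume $Q_0>1$. Let $p_i/q_i$ be the convergents of $\xi$, so that $|\xi-p_i/q_i|\le1/(q_iq_{i+1})$. Here $q_{i+1}=\infty$ if the expansion ends at $i$. Put $c(Q)=(1+\frac12\log Q)^{-2}$. For $Q\ge1$, the function $Qc(Q)$ is increasing and at least $1$.

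Given $Q_l>1$, let $i$ be the least index with $q_iq_{i+1}c(q_i)\ge Q_l$. Set
\[
Q_{l+1}=q_i,\qquad b_{l+1}=(q_i,p_i),\qquad\lambda_{l+1}=Q_l/q_i .
\]
The last index with $q_i<Q_l$ satisfies the condition, so $Q_{l+1}<Q_l$. Stop when $Q_T=1$, and append the vector $0$. Both $|Q_l(1,\xi)-\lambda_{l+1}b_{l+1}|$ and $|Q_{l+1}(1,\xi)-b_{l+1}|$ are at most $c(q_i)$. So the cost is at most $2+2\sum_ic(q_i)$. This is $O(1)$, because the $q_i$ grow at least as fast as the Fibonacci numbers.

It remains to bound $T$, and we may assume $T\ge3$. If $Q_{l+1}=q_i>1$, then $Q_{l+2}\le q_{i-1}$. The minimality of $i$ gives
\begin{equation}\label{eq:fib}
Q_l>q_iq_{i-1}c(q_{i-1})\ge Q_{l+1}Q_{l+2}\,c(Q_{l+2}).
\end{equation}
Put $X_l=\log Q_{T-l}$ and $e_l=2\log(1+X_l/2)/X_l$ for $1\le l<T$. Then $X_l\ge\log(l+1)$, and~\eqref{eq:fib} reads
\[
X_{l+2}\ge X_{l+1}+(1-e_l)X_l .
\]
Beyond an absolute index we have $e_l\le\frac12$, so $X_l$ grows exponentially and $\sum_le_l=O(1)$. The inequality $X_{l+2}\ge(1-e_l)(X_{l+1}+X_l)$ then gives $X_l=\Omega(\varphi^l)$. Hence $T\le\log_\varphi\log Q_2+O(1)$.

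We finish by showing that $Q_2=O(q^6)$. This is clear if $Q_2<2q$, so let $Q_2=q_i\ge2q$. Then $|y_1+\xi y_2|\le q/Q_0<1$, which forces $y_2\ne0$. The fraction $-y_1/y_2$ has denominator at most $q$ and lies within $q/Q_0$ of $\xi$. It differs from $p_i/q_i$, so
\[
\frac1{qq_i}\le\frac1{q_i^2}+\frac q{Q_0},\qquad\text{and hence}\qquad Q_0\le2q^2Q_2 .
\]
By~\eqref{eq:fib}, $Q_2^2c(Q_2)\le Q_0$, so $Q_2=O(Q_0^{2/3})$. Together these give $Q_2\le Q_0=O(q^6)$.
\end{proof}

\end{document}
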